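\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\epsilon}

\title{Pooling Rounds and the Width of the\\ Distributional Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional neural network (DNN) sees its input measure only through finitely many integrals. The number of integrals required is determined here, over all choices of test functions, when the input is a Dirichlet process with concentration $\theta$ on a Polish space. If the base measure is spread over about $N$ balls of radius $\eps$, then about $\theta\log(N/\eps)$ integrals are necessary and sufficient to recover the input within $\eps$. On the cube, the Gini mean difference alone requires this many, even with test functions learned for it. If the network may pool $r$ times in succession, then $\log N$ is replaced by the $r$-fold iterated logarithm of $N$, again with the sharp constant $\theta$, up to an additive term of order $\log(1/\eps)$. For random measures on Brownian paths, one round needs order $\eps^{-2}$ integrals and two rounds need order $\log(1/\eps)$.
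\end{abstract}

\section{Introduction}

A universal approximation theorem does not say how large a network must be.
Kouritzin and Richard \cite{KR} introduced the DNN, which acts on probability measures by
\begin{align}
\mu\mapsto f\Big(\int_E g_1\,d\mu,\ldots,\int_E g_n\,d\mu\Big),\label{dnn}
\end{align}
and proved it universal over very general spaces $E$. They were motivated by belief states and process paths, and they recommended learning the test functions $g_i$, but they gave no bound on $n$.
\cite{Zaheer} proposed this architecture for finite sets, along with layers that feed a pooled value back to every point.
\cite{Wagstaff}, \cite{Amir} and \cite{Syed} bounded the number of pooled values needed for inputs with a bounded number of atoms.
\cite{Cai} and \cite{Beraha} computed posteriors from hashed counts under a Dirichlet process prior.
Our aim is to find how small $n$ can be for a Dirichlet process input, and how much is saved by pooling more than once.

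Throughout, $E$ is a Polish space, $\rho$ is a metric for its topology, and $\mathcal P(E)$ is the set of Borel probability measures with the Prohorov metric $d_P$.

\begin{definition}[Network, Round, Width]\label{def:net}
A \emph{network} with $r$ \emph{rounds} and \emph{width} $n=k_1+\cdots+k_r$ consists of bounded Borel \emph{test maps} $G_s\colon E\times\R^{k_1+\cdots+k_{s-1}}\to\R^{k_s}$ and a Borel \emph{output map} $f$ from $\R^n$ to $\R$ or to $\mathcal P(E)$. On input $\mu$ it computes the \emph{answers}
\begin{align}
Y_s=\int_E G_s(x,Y_1,\ldots,Y_{s-1})\,\mu(dx),\qquad s=1,\ldots,r,
\end{align}
and returns $\lambda(\mu)=f(Y_1,\ldots,Y_r)$. The components of the test maps are its \emph{test functions}.
\end{definition}

One round gives (\ref{dnn}). Allowing Borel maps makes the lower bounds stronger. It costs nothing in the upper bounds for real functionals, by Proposition \ref{prop:cont}.

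Accuracy at \emph{every} input requires an enormous width, for a standard reason. Suppose $E$ has $M$ points at mutual distance at least $2\eps$, and run a network of width $n$ on their uniform distribution. Let $z$ be a vertex of the polytope of vectors in $[-1,1]^M$ that are orthogonal to the constants and to the $n$ test functions used in that run. At least $M-n-1$ coordinates of $z$ equal $\pm1$, and the measures with weights $(1\pm z)/M$ produce the same output. Hence a network that recovers every measure within $\eps$ has width at least $(1-2\eps)M-1$, whatever its number of rounds.

The learning problem in \cite{KR} is, however, posed for a random input. We take the basic random measure of Bayesian nonparametrics \cite{Ferguson,Sethuraman}.

\begin{definition}[Dirichlet Process, Stick]
Let $\theta>0$ and $H\in\mathcal P(E)$. Let the \emph{sticks} $Z_k=(V_k,X_k)$, $k\ge1$, be independent with law $\mathrm{Beta}(1,\theta)\otimes H$. Put $R_k=\prod_{j\le k}(1-V_j)$ and $W_k=V_kR_{k-1}$. The \emph{Dirichlet process} with concentration $\theta$ and base measure $H$ is
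\begin{align}
\mu=\sum_{k=1}^\infty W_k\,\delta_{X_k}.
\end{align}
\end{definition}

This measure is also a belief state. Suppose that at each time a fresh pair $(V,X)$ is observed, and that a hidden state jumps to $X$ with probability $V$ and otherwise stays put. The filter is updated by $\mu\mapsto V\delta_X+(1-V)\mu$, and its stationary law is the Dirichlet process \cite{FT}.

The closest earlier bounds come from sparse recovery. Divide $E$ into $N$ cells. Up to an error $\eps$, the vector of cell masses has $k\approx\theta\log(1/\eps)$ non-zero entries. Compressed sensing \cite{CRT} therefore gives width $O(k\log N)$ in one round. Adaptive sparse recovery gives roughly $k(\log N)^{1/r}$ in $r$ rounds \cite{IPW,KP}, and the power $(\log N)^{1/r}$ is optimal for general approximately sparse vectors \cite{PW,KP}. Sharp thresholds for noiseless linear measurements are known for vectors with independent, identically distributed entries \cite{WV}. Adaptivity does not help for linear problems under a Gaussian prior \cite{WW}, and for worst-case problems on convex sets it improves the polynomial rate of convergence by a bounded amount \cite{KNU}.

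We show that the true one-round width for the Dirichlet process is the sum $k+\theta\log N$, in place of the product $k\log N$. With $r$ rounds the dependence on $N$ is an $r$-fold iterated logarithm. The matching lower bounds hold for exact real answers and arbitrary measurable test functions, with no noise added and no stability assumed. The infinitely many small atoms of the input do the work of noise. Iterated logarithms also occur in the round complexity of sparse set disjointness \cite{ST}, where the messages are finite strings.

Section 2 states the results and works out examples. Section 3 collects the facts about random measures that we need and proves the information identity. Section 4 proves the width bounds, first for one round and then for several.

\subsection{Notation List}

\begin{description}
\item[$G^*(\nu)$] The integral $\int_E G\,d\nu$.
\item[$B(x,\eps)$, $b(\eps)$] The open ball in $E$, and $\sup_x H(B(x,\eps))$.
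\item[$L$] The natural logarithm of $1/\eps$.
\item[$\log^{(r)}$, $\exp^{(r)}$] The $r$-fold iterates of $x\mapsto\log\max\{x,1\}$ and of $\exp$.
\item[{$[N]$, $x_+$}] The set $\{1,\ldots,N\}$, and $\max\{x,0\}$.
\item[$\mathsf I$, $\mathsf h$] Mutual information and differential entropy, in nats.
\item[$\Gamma$, $\Gamma_{\tau,A}$] The gamma process, and its part with weights below $\tau$ and locations in $A$. See Section \ref{sec:gamma}.
\item[w.h.p.] With probability tending to one in the limit under discussion.
\end{description}

\section{Motivation, Main Results and Examples}

From now on $\mu$ is the Dirichlet process. One real number can hold infinitely many digits, so a cleverly learned test function might be expected to reveal a great deal about $\mu$. In fact, every non-degenerate choice reveals the same amount.

\begin{theorem}\label{thm:info}
Suppose $G=(g_1,\ldots,g_n)$ is bounded and Borel, and $Y=G^*(\mu)$. Then, for every $k\ge1$,
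\begin{align}
\mathsf I(Z_k\,;\,Y,Z_1,\ldots,Z_{k-1})\le \frac n\theta .
\end{align}
Equality holds if $1,g_1,\ldots,g_n$ are linearly independent in $L^2(H)$.
\end{theorem}

Describing one atom to accuracy $\eps$ takes about $\log N$ nats for its location and $\log(1/\eps)$ nats for its weight. This suggests the width $\theta\log(N/\eps)$. The next two definitions make the question precise.

\begin{definition}[Recovery Width]
$n_r(\eps,\delta)$ is the least width of a $\mathcal P(E)$-valued network $\lambda$ with $r$ rounds such that $\PP\big(d_P(\lambda(\mu),\mu)\ge\eps\big)\le\delta$.
\end{definition}

If $F$ is $1$-Lipschitz on $\mathcal P(E)$, then $F\circ\lambda$ is a real-valued network that is within $\eps$ of $F(\mu)$ with probability at least $1-\delta$. Thus one family of $n_r(\eps,\delta)$ test functions serves all Lipschitz functionals at once.

\begin{definition}[Covering Numbers]
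$N(\eps,m)$ is the least number of open balls of radius $\eps$ whose union has $H$-measure at least $m$. We write $\underline N=N(\eps,\delta)$ and $\overline N=N(\eps,1-\eps^2)$.
\end{definition}

For the lower bounds, $H$ must be mildly diffuse:
\begin{align}
b(\eps)\log^2(1/\eps)\to0\qquad\text{as }\eps\to0.\label{diffuse}
\end{align}
The following is our main result.

\begin{theorem}\label{thm:main}
Suppose $H$ satisfies (\ref{diffuse}); $0<\delta<1/3$; and $r\ge2$. Then, for all sufficiently small $\eps$,
\begin{align}
(1-3\delta)\,\theta\Big(\log\underline N+\log\frac1\eps\Big)
&\le n_1(\eps,\delta)\le(1+\delta)\,\theta\Big(\log\overline N+\log\frac1\eps\Big),\label{main1}\\
(1-3\delta)\,\theta\max\Big\{\log^{(r)}\underline N,\ \log\frac1\eps\Big\}
&\le n_r(\eps,\delta)\le(1+\delta)\,\theta\Big(\log^{(r)}\overline N+r\log\frac1\eps\Big).\label{mainr}
\end{align}
The upper bounds hold without (\ref{diffuse}).
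\end{theorem}

In the examples, $\approx$ means that the ratio tends to one when $\eps\to0$ and then $\delta\to0$.

\begin{example}
Let $H$ be uniform on $E=[0,1]^d$. Both covering numbers have logarithm $dL+O(1)$. Therefore $n_1\approx(d+1)\theta L$. A second round removes the dimension, as $(1-3\delta)\theta L\le n_2\le(2+3\delta)\theta L$ for small $\eps$. $\square$
\end{example}

The next example has long range dependent paths as its points when $\kappa>1/2$.

\begin{example}
Let $E=C[0,1]$ with the supremum norm, and let $H$ be the law of fractional Brownian motion with Hurst index $\kappa\in(0,1)$. The function $\varphi(\eps)=-\log H(B(0,\eps))$ has order $\eps^{-1/\kappa}$, and $b(\eps)=e^{-\varphi(\eps)}$ by Anderson's inequality; see \cite{LS}. So (\ref{diffuse}) holds and $\underline N\ge\delta e^{\varphi(\eps)}$. By \cite[Theorem 2.1]{VZ}, a set of measure at least $1-e^{-\varphi(\eps)}$ is covered by $e^{O(\varphi(\eps))}$ balls of radius $3\eps$. Hence
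\begin{align}
n_1(\eps,\delta)\asymp\eps^{-1/\kappa},\qquad n_r(\eps,\delta)\asymp\log(1/\eps)\quad(r\ge2).
\end{align}
The best recovery error is polynomial in the width for (\ref{dnn}), and exponentially small once the network pools twice. $\square$
\end{example}

On a single compact space, every additional round can gain an exponential.

\begin{example}
Let $H$ be uniform on $E=\{0,1\}^{\mathbb N}$. Let $\rho(x,y)=a_j$, where $j$ is the first index at which $x$ and $y$ differ and $a_j\downarrow0$. The balls of radius $\eps$ are the cylinders of length $k(\eps)=\#\{j:a_j\ge\eps\}$. Let $a_j$ decrease so slowly that $\log^{(r)}k(\eps)/L\to\infty$ for every $r$. Then $n_r\approx\theta\log^{(r)}2^{k(\eps)}$, and so $n_{r+1}\approx\theta\log n_r$ for every $r\ge1$. $\square$
\end{example}

One might hope to beat (\ref{main1}) by learning test functions for one particular target. This works for a linear functional, which needs a single test function. It already fails for a classical quadratic one.

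\begin{theorem}\label{thm:gini}
Suppose $H$ is uniform on $[0,1]^d$ and
\begin{align}
F(\nu)=\iint\|x-x'\|_1\,\nu(dx)\,\nu(dx')
\end{align}
is the Gini mean difference. For every $\gamma>0$ there is a $\delta>0$ such that, for all sufficiently small $\eps$, each one-round network with $\PP(|\lambda(\mu)-F(\mu)|>\eps)\le\delta$ has width at least $(1-\gamma)(d+1)\theta\log(1/\eps)$.
\end{theorem}

Since $F$ is Lipschitz, the first example shows that this is sharp. It also shows that two rounds approximate $F$ with width at most about $2\theta\log(1/\eps)$ in every dimension.

\begin{remark}
The constants match as $\delta\to0$; we do not prove a sharp threshold at fixed $\delta$. For $r\ge2$ we do not determine the constant in front of $\log(1/\eps)$. Width counts pooled values only. The size of the output network and the arithmetic precision are unrestricted, and our constructions use a great deal of both.
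\end{remark}

\section{Background on Random Measures}

\subsection{Dirichlet and Gamma Processes}\label{sec:gamma}

The standard facts below can be found in \cite{GV} and \cite{LP}. Let $\mu_k$ be the Dirichlet process built from $Z_{k+1},Z_{k+2},\ldots$, so that $\mu_0=\mu$ and
\begin{align}
\mu_{k-1}=V_k\delta_{X_k}+(1-V_k)\mu_k.\label{recursion}
\end{align}
The variables $-\log(1-V_k)$ are exponential with mean $1/\theta$, and $\EE|\log V_1|<\infty$. By the strong law there are constants $t_J=o(J)$, depending only on $\theta$, such that w.h.p.\ as $J\to\infty$,
\begin{align}
|\log R_k+k/\theta|\le t_J\quad\text{and}\quad|\log W_k+k/\theta|\le t_J\qquad\text{for all }1\le k\le J.\label{lln}
\end{align}

Let $\Pi$ be a Poisson process on $(0,\infty)\times E$ with intensity $\theta w^{-1}e^{-w}dw\,H(dx)$. The \emph{gamma process} is $\Gamma=\sum_{(w,x)\in\Pi}w\delta_x$. Its total mass is $\mathrm{Gamma}(\theta)$ and is independent of $\Gamma/\Gamma(E)$, which has the law of $\mu$. Let $T$ be standard exponential and $X\sim H$, with $T,X,\Gamma$ independent. Then (\ref{recursion}) gives
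\begin{align}
(X_1,\mu)\overset{d}{=}\Big(X,\ \frac{T\delta_X+\Gamma}{T+\Gamma(E)}\Big).\label{palm}
\end{align}
For $\tau\in(0,\infty]$ and Borel $A\subset E$, let $\Gamma_{\tau,A}$ be the sum of $w\delta_x$ over the points of $\Pi$ in $(0,\tau)\times A$. Then $\EE\,\Gamma_{\tau,A}(E)\le\theta\tau$.

\begin{definition}[Layer]
For $u\ge0$ and $v\ge u+2$, the \emph{layer} $(u,v,A)$ consists of the points $(w_l,\xi_l)$ of $\Pi$ in $[e^{-v},e^{-u})\times A$, listed in random order.
\end{definition}

\begin{lemma}\label{lem:layer}
The locations $\xi_l$ of the layer $(u,v,A)$ form a Poisson process with intensity $\Lambda H|_A$, where $\theta(v-u-1)\le\Lambda\le\theta(v-u)$. Condition on these locations and on all points of $\Pi$ outside the layer. Then adding a fixed vector $\Delta$ to $(w_l)$ changes its law by at most $e^v\|\Delta\|_1$ in total variation.
\end{lemma}

\begin{proof}
Here $\Lambda=\theta\int_{e^{-v}}^{e^{-u}}e^{-w}dw/w$, and the bounds follow from $1-w\le e^{-w}\le1$. Conditionally, the weights are independent. Their density is monotone on an interval, zero elsewhere, and at most $\theta e^v/\Lambda\le e^v$. It has variation at most $2e^v$, so a shift by $s$ moves it by at most $2e^v|s|$ in $L^1$. Sum over the coordinates.
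\end{proof}

\subsection{Information}

We use Fano's inequality in the following form, which is the data processing inequality applied to one event (see \cite{PolWu}).

\begin{lemma}\label{lem:fano}
Suppose $\{(y,z):z\in\mathcal S_y\}$ is measurable and $\PP(Z\in\mathcal S_y)\le\pi$ for every $y$. Then
\begin{align}
\PP(Z\in\mathcal S_Y)\log(1/\pi)\le\mathsf I(Z;Y)+\log2 .
\end{align}
\end{lemma}

By (\ref{recursion}), the law of $G^*(\mu)$ is stationary for a random affine map \cite{FT}. The next proof is an elementary case of the classical bound on Furstenberg entropy by Lyapunov exponents \cite{Led}.

\begin{proof}[Proof of Theorem \ref{thm:info}]
The pair $(Z_k,\mu_{k-1})$ is independent of $Z_1,\ldots,Z_{k-1}$ and has the law of $(Z_1,\mu)$. Given those earlier sticks, $Y$ is an invertible affine function of $G^*(\mu_{k-1})$. So it suffices to treat $k=1$.

Put $U=-\log(1-V_1)$ and $Y'=G^*(\mu_1)$, which is a copy of $Y$ independent of $Z_1$. Let $\zeta$ be an independent standard Gaussian vector in $\R^n$. The function $\psi(s)=\mathsf h(Y+e^{-s}\zeta)$ is finite and non-increasing on $\R$. Since
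\[
Y+e^{-s}\zeta=V_1G(X_1)+e^{-U}\big(Y'+e^{-(s-U)}\zeta\big),
\]
we have
\[
\mathsf I(Z_1;Y+e^{-s}\zeta)=\psi(s)-\EE\big[\psi(s-U)-nU\big]\le n\,\EE U=n/\theta .
\]
Mutual information is lower semicontinuous under weak convergence, so letting $s\to\infty$ proves the inequality.

If $\mathsf h(Y)$ is finite, the same computation without $\zeta$ gives equality. Under linear independence, the support of the law of $G(X_1)$ contains $n+1$ affinely independent points. Choose disjoint closed balls $C_0,\ldots,C_n$ around them, so small that every simplex with one vertex in each ball has volume at least some $c>0$. Let $A_i=G^{-1}(C_i)$ and $S=\mu(\bigcup_iA_i)$. The vector $D=(\mu(A_i)/S)_{i=0}^n$ is Dirichlet with positive parameters. By the gamma representation, it is independent of $S$ and of the normalized restrictions of $\mu$ to the $A_i$ and to the rest of $E$. Given these, $Y$ is a constant plus $S\sum_iD_iy_i$ for some fixed $y_i\in C_i$. Therefore
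\[
\mathsf h(Y)\ge\mathsf h(D_1,\ldots,D_n)+n\,\EE\log S+\log c>-\infty .
\]
Also $\mathsf h(Y)<\infty$, because $Y$ is bounded.
\end{proof}

\subsection{Balls and the Prohorov Metric}

If $d_P(\nu,\mu)<\eps$, then for every $x\in E$,
\begin{align}
\mu(\{x\})-\eps\le\nu(B(x,\eps))\le\mu(B(x,2\eps))+\eps.\label{proh}
\end{align}
So a good estimate of $\mu$ puts mass near each large atom. It can do that near only a small set of points.

\begin{lemma}\label{lem:balls}
There is a Borel set $E_0$ with $H(E_0)\ge1-\delta$ such that, for all $\nu\in\mathcal P(E)$ and $a>0$,
\[
H\{x\in E_0:\nu(B(x,\eps))\ge a\}\le\frac{2}{a\underline N}.
\]
\end{lemma}

\begin{proof}
Remove balls of radius $\eps$ from $E$, one at a time, for as long as some ball contains remaining mass greater than $2/\underline N$. Fewer than $\underline N$ balls are removed, so the remainder $E_0$ has measure at least $1-\delta$. Moreover,
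\[
\int_{E_0}\nu(B(x,\eps))\,H(dx)=\int_E H(E_0\cap B(y,\eps))\,\nu(dy)\le2/\underline N .
\]
Apply Markov's inequality.
\end{proof}

\subsection{Continuous Networks}

Let $\mathcal F_k$ be the networks on $\R^k$ with one hidden layer and a fixed bounded, continuous, non-constant activation. They are uniformly dense on compact sets \cite{Hornik}. For one round, the networks in the next result are the DNNs of \cite{KR} whose test functions are topological neural networks.

\begin{proposition}\label{prop:cont}
Suppose $\mathcal M$ is a family of bounded continuous functions that separates points on $E$, and $\lambda$ is a real-valued network. Then $\lambda(\mu)$ is a limit in probability of outputs of networks with the same $k_1,\ldots,k_r$, with output map in $\mathcal F_n$, and with test functions of the form $(x,y)\mapsto h(m_1(x),\ldots,m_j(x),y)$, where $m_i\in\mathcal M$ and $h\in\bigcup_k\mathcal F_k$.
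\end{proposition}

\begin{proof}
We first allow $f$ and $h$ to be any compactly supported continuous functions. Lusin's theorem replaces $f$ by such a function, with a small change in probability.

Suppose the output map and all rounds after round $s$ have been replaced. The output is then a uniformly continuous function of $Y_1,\ldots,Y_s$, with a modulus that does not depend on $\mu$. Let $P$ be the law of $(X,Y_1,\ldots,Y_{s-1})$, where $X$ is drawn from $\mu$. By Lusin's theorem, $G_s$ is continuous on a compact set of $P$-measure close to one. By the Stone--Weierstrass theorem, it is uniformly close there to a polynomial in $y$ and finitely many $m_i(x)$. Truncating the polynomial and multiplying by a cutoff gives a test map of the required form that is close to $G_s$ in $L^1(P)$. This replacement changes $Y_s$ little in mean.

After all rounds are replaced, every argument of $f$ and of the functions $h$ stays in a bounded set. We approximate these functions there by members of the $\mathcal F_k$, again from last to first.
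\end{proof}

\section{Width Results}

The constructions work with a Borel \emph{labelling} $\ell\colon E\to[N]$. We write $\ell_k=\ell(X_k)$ and $p_i=\mu(\ell^{-1}(i))$. Every linear function of $p$ is the integral of a bounded test function.

\begin{lemma}\label{lem:label}
There is a labelling with $N=\overline N+1$ and a Borel map $\hat p\mapsto\hat\mu\in\mathcal P(E)$ such that, outside an event of probability at most $4\eps$, $\|\hat p-p\|_1\le\eps/4$ implies $d_P(\hat\mu,\mu)<\eps$.
\end{lemma}

\begin{proof}
Take balls $B(c_i,\eps)$, $i\le\overline N$, that cover mass $1-\eps^2$. Label each point by the first ball containing it, or by $N$ if there is none, and let $c_N$ be arbitrary. By Markov's inequality, $\PP(p_N>\eps/4)\le4\eps$. Normalize the positive part of $\hat p$ to a probability vector $\tilde p$, which at most doubles its $\ell^1$ distance from $p$. Put $\hat\mu=\sum_i\tilde p_i\delta_{c_i}$. If $p_N\le\eps/4$, then $\mu$ and $\hat\mu$ have a coupling in which the distance is at least $\eps$ with probability at most $\eps/2$. This gives $d_P(\hat\mu,\mu)<\eps$.
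\end{proof}

\subsection{One Round}

We use a Gaussian matrix and a union bound over supports, as in \cite{Wain}. The saving comes from running the union bound once for each stick. Each label found shrinks the family of possible supports by enough to find the next one.

\begin{lemma}\label{lem:decode}
Fix $\gamma>0$. For each labelling and each $\eps\in(0,1)$ there are a matrix $\Phi$ with at most $(1+\gamma)\theta\log(N/\eps)$ rows and a Borel function $\hat p$ of $\Phi p$ such that $\PP(\|\hat p-p\|_1\ge\eps)\to0$ as $N/\eps\to\infty$. The convergence is uniform in $E$, $H$ and $\ell$.
\end{lemma}

\begin{proof}
It is enough to obtain the factor $1+6\gamma$ for $\gamma<1$. Put $M=\log(N/\eps)$, $a=1/((1+\gamma)\theta)$ and
\[
K=\lceil\theta(L+\gamma M)\rceil,\qquad J=K+\lceil\gamma\theta M\rceil,\qquad m=\Big\lceil\frac{\log(N+1)+\gamma M}{a}\Big\rceil .
\]
Then $n=J+m+1\le(1+5\gamma)\theta M+O(1)$. Let $t=\max\{t_J,\log n\}=o(M)$ and $\eta=e^{2t-J/\theta}$. Let $\Phi$ be an $n\times N$ matrix with independent standard Gaussian entries, independent of the sticks, and with columns $\Phi_i$.

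Define $\hat p$ to be a vector of smallest support $\hat S$ among those with $\|\Phi\hat p-\Phi p\|_2\le\eta$. It is Borel if we take the first minimal support and the least squares solution of minimal norm on it. Condition on sticks that satisfy (\ref{lln}).

Let $p^J$ be the part of $p$ that comes from the first $J$ sticks. Then $\EE\|\Phi(p-p^J)\|_2^2\le nR_J^2$, so w.h.p.\ $\|\Phi(p-p^J)\|_2\le nR_J\le\eta$. In that case
\begin{align}
|\hat S|\le|\{\ell_1,\ldots,\ell_J\}|.\label{size}
\end{align}
Let $\mathcal T_k$ be the family of subsets of $[N]$ that contain $\ell_1,\ldots,\ell_k$ and have at most $J-k$ other elements. It has at most $(N+1)^{J-k}$ members. By (\ref{size}), $\hat S\in\mathcal T_k$ as soon as $\hat S$ contains $\ell_1,\ldots,\ell_k$.

For $S\in\mathcal T_k$ and $i\in[N]$, let $D_{S,i}$ be the distance from $\Phi_i$ to the span of
\[
\{\Phi_j:j\in S\setminus\{i\}\}\quad\text{and}\quad\sum_{j\notin S\cup\{i\}}p_j\Phi_j .
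\]
This span is independent of $\Phi_i$ and has codimension at least $m$. Hence $\PP(D_{S,i}\le s)\le s^m$ for $s>0$. Since $e^{-am}\le e^{-\gamma M}/(N+1)$, outside an event of probability at most $\sum_{j\ge1}e^{-\gamma Mj}$ we have
\[
D_{S,i}\ge e^{-a(J-k+1)}\qquad\text{for all }0\le k\le J,\ S\in\mathcal T_k,\ i\in[N].
\]
The vector $\Phi(\hat p-p)$ differs from $(\hat p_i-p_i)\Phi_i$ by an element of the span attached to $(\hat S,i)$. Therefore $|\hat p_i-p_i|\,D_{\hat S,i}\le\eta$.

If $k\le K$ and $\hat S\in\mathcal T_k$, it follows for large $M$ that
\begin{align}
\|\hat p-p\|_\infty\le\exp\Big(2t+a-\frac k\theta-\Big(\frac1\theta-a\Big)(J-k)\Big)\le\exp\Big(-\frac k\theta-\frac{\gamma^2M}{3}\Big),\label{peel}
\end{align}
because $(1/\theta-a)(J-K)\ge\gamma^2M/2$. By (\ref{lln}), the right side is less than $W_{k+1}\le p_{\ell_{k+1}}$. So $\ell_{k+1}\in\hat S$, and $\hat S\in\mathcal T_{k+1}$. Starting from $\hat S\in\mathcal T_0$, we reach (\ref{peel}) with $k=K$. Consequently
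\[
\|\hat p-p\|_1\le2J\|\hat p-p\|_\infty+R_J\le(2J+1)\,\eps\,e^{-\gamma M}<\eps .
\]
Fubini's theorem now provides a deterministic $\Phi$.
\end{proof}

\begin{proof}[Proof of (\ref{main1})]
The upper bound follows from Lemma \ref{lem:label} and from Lemma \ref{lem:decode} with accuracy $\eps/4$ and $\gamma=\delta/2$.

For the lower bound, let $f(Y)$ be the output of a network of width $n=n_1(\eps,\delta)$ that meets the definition. Choose $v_0>0$ with $\PP(V_1\notin[v_0,1-v_0])\le\delta/2$, take $E_0$ from Lemma \ref{lem:balls}, and set
\[
\mathcal S_y=\big\{(v,x)\in[v_0,1-v_0]\times E_0:\ |v-f(y)(B(x,\eps))|\le2\eps\big\}.
\]
Let $J=\lceil2\theta L\rceil$. By (\ref{lln}) and (\ref{diffuse}), w.h.p.\ $R_J\le\eps$ and none of $X_2,\ldots,X_J$ lies in $B(X_1,2\eps)$. Then $\mu(B(X_1,2\eps))\le V_1+\eps$. So (\ref{proh}) gives $\PP(Z_1\in\mathcal S_Y)\ge1-\frac52\delta-o(1)$.

Now fix $y$ and let $\eps\le v_0/4$. If $(v,x)\in\mathcal S_y$, then $f(y)(B(x,\eps))\ge v_0/2$. For each such $x$, the value $v$ lies in an interval of length $4\eps$ on which the density of $V_1$ is bounded. By Lemma \ref{lem:balls}, $\PP(Z_1\in\mathcal S_y)\le C\eps/\underline N$ with $C=C(\theta,\delta)$. Theorem \ref{thm:info} and Lemma \ref{lem:fano} yield
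\[
n/\theta+\log2\ge\big(1-\tfrac52\delta-o(1)\big)\big(\log\underline N+L-\log C\big),
\]
which proves the claim.
\end{proof}

For a single functional we use another consequence of (\ref{recursion}). The answer $G^*(\mu)$ determines the output of a one-round network at every measure $v\delta_x+(1-v)\mu$, and these measures are themselves typical inputs.

\begin{proof}[Proof of Theorem \ref{thm:gini}]
Below, $C$ denotes constants that depend only on $d$ and $\theta$. We take $\gamma$ small and $\delta=\gamma^3$, and prove the bound with $1-C\gamma$ in place of $1-\gamma$. Write $\lambda(\mu)=f(Y)$ with $Y=G^*(\mu)\in\R^n$, and write $|\cdot|$ for the Lebesgue measure of a set.

\emph{Step 1: $Y$ determines a potential.} If $(V,X)$ is a fresh stick, then $V\delta_X+(1-V)\mu$ has the law of $\mu$. Also
\[
F(v\delta_x+(1-v)\mu)=2v(1-v)\sum_{i=1}^d\sum_{k\ge1}W_k|x_i-X_{k,i}|+(1-v)^2F(\mu).
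\]
Fix a coordinate $i$. By averaging, we can fix $v\in[1/4,3/4]$ and the other coordinates of $x$ so that, with $x_i=s$ uniform, the network errs by more than $\eps$ with probability at most $C\delta$. Put $\psi_i(Y,s)=f(vG(x)+(1-v)Y)/(2v(1-v))$. For a suitable $c_i(\mu)$ not depending on $s$, the set
\[
\mathcal B_i=\Big\{s\in[0,1]:\ \Big|\psi_i(Y,s)-c_i(\mu)-\sum_{k\ge1}W_k|s-X_{k,i}|\Big|>3\eps\Big\}
\]
satisfies $\EE|\mathcal B_i|\le C\delta$.

\emph{Step 2: $Y$ determines most of its affine pieces.} Let $J=\lceil2\theta L\rceil$, $K=\lceil\gamma\theta L\rceil$ and $m=\lceil J/\gamma\rceil$. By (\ref{lln}), w.h.p.\ $R_J\le\eps$ and $W_k\ge\eps^{2\gamma}$ for all $k\le K$. We work on this event. Divide $[0,1]$ into $m$ equal intervals, and call an interval $I$ \emph{$i$-corrupt} if $|\mathcal B_i\cap I|\ge|I|/4$.

Let $\alpha_{i,I}$ be the first affine function with rational coefficients that is within $5\eps$ of $\psi_i(Y,\cdot)$ on more than three quarters of $I$, or zero if there is none. It is a Borel function of $Y$. Suppose $I$ is not $i$-corrupt and contains no $X_{k,i}$ with $k\le J$. Then $c_i(\mu)+\sum_{k\le J}W_k|s-X_{k,i}|$ agrees on $I$ with an affine function $\alpha^*_{i,I}$, which is within $4\eps$ of $\psi_i$ on more than three quarters of $I$. Hence $|\alpha_{i,I}-\alpha^*_{i,I}|\le9\eps$ on more than half of $I$. The coefficients of the two functions therefore differ by at most $45m\eps$.

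\emph{Step 3: the pieces locate a stick.} Call $k\le K$ \emph{$i$-isolated} if the interval containing $X_{k,i}$ has two neighbours, and these three intervals contain no other $X_{k',i}$ with $k'\le J$. This fails with probability at most $(2+3J)/m\le5\gamma$. Call $k$ \emph{good} if, for every $i$, it is $i$-isolated and neither neighbour is $i$-corrupt. There are at most $4m|\mathcal B_i|$ intervals that are $i$-corrupt, and each is a neighbour for at most two $i$-isolated indices. So the expected number of indices that are not good is at most $5d\gamma K+Cm\delta\le C\gamma K$. Fix a deterministic $k\le K$ that is good with probability at least $1-C\gamma$.

When $k$ is good, the functions $\alpha^*$ of the right and left neighbours differ by $2W_k(s-X_{k,i})$. Thus $Y$ and the $d$ intervals containing the coordinates of $X_k$ determine $W_k$ and $W_kX_k$ within $Cm\eps$. We have $V_k=W_k/R_{k-1}$ and $R_{k-1}\ge W_k\ge\eps^{2\gamma}$. It follows that $Y,Z_1,\ldots,Z_{k-1}$ determine $m^d$ cubes in $\R^{d+1}$, of side $Cm\eps^{1-2\gamma}$, whose union contains $Z_k$ with probability at least $1-C\gamma$.

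Discard the part of this union where $v>1-v_0$, with $v_0$ chosen so that $\PP(V_k>1-v_0)\le\gamma$. The density of $Z_k$ is bounded on what remains. Theorem \ref{thm:info} and Lemma \ref{lem:fano} now give
\[
n/\theta+\log2\ge(1-C\gamma)\big((1-2\gamma)(d+1)L-O(\log L)\big).\qedhere
\]
\end{proof}

\subsection{Several Rounds}

Once the large atoms are confined to a few small cells, a test function can ignore the rest of $E$. The other atoms in those cells are exponentially light, so the next answers can be read to very many digits. Successive hashing of this kind is the basic device of \cite{IPW}.

\begin{proof}[Proof of the upper bound in (\ref{mainr})]
Use the labelling of Lemma \ref{lem:label}. Let $\gamma=\delta/2$, $J=\lceil(1+\gamma)\theta L\rceil$ and $\eps'=\eps/L^2$. Put $N_r=N$ and, for $1\le s<r$,
\[
N_s=\lceil L^5\log(N_{s+1}+2)\rceil,\qquad m_s=\lfloor N_s/L^2\rfloor .
\]
For large $L$ we have $m_s\ge J$, and downward induction gives $N_s\le L^6(1+\log^{(r-s)}N)$. Hence $\log N_1\le\log^{(r)}N+O(\log L)$.

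Let $\phi_r$ be the identity on $[N]$, and let $\phi_s\colon[N]\to[N_s]$ for $s<r$ be independent uniformly random maps. W.h.p.\ $R_J\le\eps'/2$, and for each $s<r$:
\begin{enumerate}
\item[(a)] $R_{m_s}\le e^{-m_s/(2\theta)}$;
\item[(b)] $\phi_s(\ell_k)\ne\phi_s(\ell_{k'})$ whenever $k\le J$, $k'\le m_s$ and $\ell_k\ne\ell_{k'}$.
\end{enumerate}
Indeed, (b) fails with probability at most $Jm_s/N_s\le J/L^2$, and the rest is (\ref{lln}).

In round one, apply Lemma \ref{lem:decode} to the labelling $\phi_1\circ\ell$ with accuracy $\eps'$. Select the cells whose estimated mass is at least $2\eps'$. W.h.p.\ each selected cell has mass above $\eps'$, so it contains exactly one of the labels in $\{\ell_1,\ldots,\ell_J\}$. Call these selected labels $i_1,\ldots,i_k$, where $k\le J$. Then $p_{i_j}\ge\eps'/2$, and every other label in $\{\ell_1,\ldots,\ell_J\}$ has mass below $3\eps'$. The network knows the values $\phi_1(i_j)$.

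Suppose that after round $s<r$ it knows the values $\phi_s(i_j)$. Let $C_j=\phi_s^{-1}(\phi_s(i_j))$ and $D=8N_{s+1}/\eps'$. The sets $C_j$ are disjoint. Round $s+1$ computes the at most $J+1$ numbers
\[
y_j=\sum_{i\in C_j}p_i\quad(1\le j\le k),\qquad y_0=\sum_{j=1}^kD^j\sum_{i\in C_j}\phi_{s+1}(i)\,p_i .
\]
By (a) and (b), for large $L$,
\[
\Big|y_0-\sum_{j=1}^kD^jy_j\,\phi_{s+1}(i_j)\Big|\le D^JN_{s+1}R_{m_s}<1,
\]
since $\log(D^JN_{s+1})=O(L^2\log(N_{s+1}+2))$ and $m_s\ge L^3\log(N_{s+1}+2)-1$. On the other hand, if $z,z'\in[N_{s+1}]^k$ last differ at the index $j_0$, then
\[
\Big|\sum_{j}D^jy_j(z_j-z_j')\Big|\ge D^{j_0}\eps'/2-D^{j_0-1}N_{s+1}\ge3 .
\]
So the answers determine the values $\phi_{s+1}(i_j)$.

After round $r$ the labels $i_j$ are known. Let $\hat p$ give $i_j$ the mass $y_j$ from the last round, and vanish elsewhere. Then $\|\hat p-p\|_1\le3J\eps'+2R_J\le\eps/4$. Fix the maps $\phi_s$ by Fubini's theorem. The width is at most
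\[
(1+\gamma)\theta\log(N_1/\eps')+(r-1)(J+1)\le(1+\gamma)\theta(\log^{(r)}\overline N+rL)+O(\log L).\qedhere
\]
\end{proof}

We turn to the lower bounds. No number of rounds avoids paying once for each large weight.

\begin{proposition}\label{prop:weights}
Suppose (\ref{diffuse}) holds and $0<\gamma<1$. Then $\PP(d_P(\lambda(\mu),\mu)<\eps)\to0$ as $\eps\to0$, uniformly over networks of width $n\le(1-\gamma)\theta L$ with any number of rounds.
\end{proposition}

\begin{proof}
Take $\mu=\Gamma/\Gamma(E)$ and $v=(1-\gamma/2)L$. Let $(w_l,\xi_l)_{l\le M}$ be the layer $(0,v,E)$. W.h.p.\ $n+2\le M\le2\theta L$. Put $\hat w_l=\Gamma(E)\,\lambda(\mu)(B(\xi_l,\eps))$.

The expected number of pairs of points of $\Pi$ with weights at least $\eps$ and distance below $2\eps$ is $O(L^2b(2\eps))=o(1)$. Also $\EE\,\Gamma_{\eps,E}(E)\le\theta\eps$ and $\EE\,\Gamma(E)=\theta$. By (\ref{proh}), w.h.p.\ the inequality $d_P(\lambda(\mu),\mu)<\eps$ implies $\|\hat w-w\|_\infty\le\eps L$, and hence
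\begin{align}
\|\hat w-w\|_2\le\eps L^2.\label{close}
\end{align}

Condition on $M\in[n+2,2\theta L]$, on the locations $\xi_l$, and on the points outside the layer. Then $\hat w$ is a Borel function of $n+1$ adaptively chosen linear functionals of $w$, the extra one being the total mass. We extend this rule to all $w\in\R^M$ by reading division by zero as zero.

Replace $w$ by $w+s\zeta$, where $s=e^{-v}/L^2$ and $\zeta$ is an independent standard Gaussian vector. By Lemma \ref{lem:layer}, the probability of (\ref{close}) changes by at most $e^vsM\le2\theta/L$. Given $w$ and the answers, $\zeta$ is Gaussian, and its covariance is the orthogonal projection onto the common kernel of the functionals used. (This follows by induction on their number.) That kernel is not zero. So (\ref{close}) now has probability at most $\eps L^2/s=L^4\eps^{\gamma/2}$, which tends to zero.
\end{proof}

The iterated logarithm comes from the following statement about a single atom. It needs no metric.

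\begin{proposition}\label{prop:tower}
Fix $\theta>0$, $r\ge2$ and $c>1$. Suppose a network with $r$ rounds and width less than $n$ has answers $Y=(Y_1,\ldots,Y_r)$; the set $\{(y,x):x\in\mathcal S_y\}$ is Borel; and
\[
H(\mathcal S_y)\le\pi:=1/\exp^{(r)}(cn/\theta)\qquad\text{for every }y.
\]
Then $\PP(X_1\in\mathcal S_Y)\le1/c+o(1)$ as $n\to\infty$, uniformly in $E$, $H$, the network and the sets $\mathcal S_y$.
\end{proposition}

Theorem \ref{thm:info} cannot simply be iterated, because $\mu$ is no longer a Dirichlet process once an exact answer is known. Instead we remove the rounds one at a time. The weights of one layer absorb the fine digits of an answer, and the lighter points remain a Poisson process for use against the later rounds. The following class of procedures is closed under this operation.

\begin{definition}[Search]
Fix $n$ and $\pi$. A \emph{search} with $s\ge0$ rounds computes answers as in Definition \ref{def:net}, but from a finite signed measure $\nu$. Each round has at most $n$ test functions, and they include those of the preceding round. The output is a set $\mathcal S(\nu)\subset E$ of $H$-measure at most $\pi$, and membership of $x$ in it is jointly Borel in $x$ and the answers.
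\end{definition}

Let $G$ be a bounded Borel map on $E$ with at most $n$ components. Say that $x$ is \emph{covered} by points $\xi_l$ if
\[
G(x)=\sum_lc_lG(\xi_l)\quad\text{for some coefficients with}\quad\sum_l|c_l|\le n .
\]
For $v\ge6$, let $U(G,A,v)$ be the set of $x\in A$ that, with probability greater than $n^{-2}$, are not covered by the locations of the layer $(v/2,v,A)$. This set is not random. By Fubini's theorem, it depends measurably on any parameter in $G$. Its measure is bounded by the leave-one-out count of \cite{GW}.

\begin{lemma}\label{lem:cover}
$H(U(G,A,v))\le3n^3/(\theta v)$.
\end{lemma}

\begin{proof}
Among finitely many vectors $G(\xi_l)$, choose a basis of their span that has maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. So at most $n$ of the points are not covered by the others. Mecke's formula \cite{LP} turns the expected number of such points into an integral:
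\[
\Lambda\int_A\PP(x\text{ is not covered})\,H(dx)\le n .
\]
Here $\Lambda\ge\theta v/3$ by Lemma \ref{lem:layer}. Apply Markov's inequality.
\end{proof}

The next lemma replaces the first round by a finite message $q(x)$. The idea of hiding a rounding error in a small random perturbation comes from \cite{DIPW} and \cite{PW}, where the perturbation is added to the signal. Here it has to be found inside the given input.

\begin{lemma}\label{lem:remove}
Suppose $n$ is large in terms of $\theta$; $v\ge n$; $\tau\in[e^{-v/2},\infty]$; $0<t\le n$; $A$ is Borel; and $\mathcal S$ is a search with $s\ge1$ rounds and test maps $G=G_1,G_2,\ldots,G_s$. Put $A'=A\setminus U(G,A,v)$ and $\Gamma'=\Gamma_{e^{-2v},A'}$. Then there are a set $\mathcal Q$ with at most $e^{3nv}$ elements, a Borel map $q\colon A'\to\mathcal Q$, a random element $\omega$ independent of $\Gamma'$, vectors $y(q,\omega)$, and searches $\mathcal S_{q,\omega}$ with $s-1$ rounds, such that:
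\begin{enumerate}
\item If $s\ge2$, the first test map of $\mathcal S_{q,\omega}$ is $G_2(\cdot,y(q,\omega))$.
\item For each $x\in A'$, the laws of
\[
\Big(G^*(t\delta_x+\Gamma_{\tau,A}),\ 1\{x\in\mathcal S(t\delta_x+\Gamma_{\tau,A})\}\Big)
\quad\text{and}\quad
\Big(y(q(x),\omega),\ 1\{x\in\mathcal S_{q(x),\omega}(t\delta_x+\Gamma')\}\Big)
\]
are within $2/n$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The message.} Choose $b_1,\ldots,b_k\in A'$, with $k\le n$, so that the $G(b_i)$ form a basis of the span of $G(A')$ whose volume is at least half the supremum over such bases. By Cramer's rule, there are linear combinations $a_1,\ldots,a_k$ of the components of $G$ such that
\begin{align}
G(x)=\sum_ia_i(x)G(b_i)\quad\text{and}\quad|a_i(x)|\le2\qquad\text{for }x\in A'.\label{basis}
\end{align}
Let $q_i(x)$ be $ta_i(x)$ rounded down to a multiple of $e^{-2v}$. The vector $q(x)$ takes at most $(4ne^{2v}+2)^n\le e^{3nv}$ values.

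\emph{The shorter search.} Let $\omega$ record the points of $\Gamma_{\tau,A}$ that do not belong to $\Gamma'$, and put $\Gamma^\omega=\Gamma_{\tau,A}-\Gamma'$. Then $\omega$ is independent of $\Gamma'$, and it includes the layer $(v/2,v,A)$, which we list as $(w_l,\xi_l)$. With probability at least $1-1/n$, every $b_i$ is covered. In that case write
\begin{align}
G(b_i)=\sum_lc_{il}G(\xi_l),\qquad\sum_l|c_{il}|\le n,\label{coeff}
\end{align}
taking the coefficients of least Euclidean norm. Otherwise set all $c_{il}=0$. Either way, the $c_{il}$ depend only on the locations of the layer. For a finite signed measure $\nu$, define
\begin{align}
\mathcal R_{q,\omega}\nu=\nu+\Gamma^\omega-\sum_{i,l}c_{il}\big(a_i^*(\nu)-q_i\big)\delta_{\xi_l},
\qquad
y(q,\omega)=G^*(\Gamma^\omega)+\sum_iq_iG(b_i).
\end{align}
If $\nu$ is carried by $A'$ and every $b_i$ is covered, then (\ref{basis}) and (\ref{coeff}) give
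\begin{align}
G^*(\mathcal R_{q,\omega}\nu)=y(q,\omega).\label{fixed}
\end{align}
In particular, this answer does not depend on $\nu$.

Let $\mathcal S_{q,\omega}(\nu)$ be the result of running $\mathcal S$ on $\mathcal R_{q,\omega}\nu$, with the first answer set equal to $y(q,\omega)$. Each later test map $G_j$ contains the components of $G$. Hence $G_j^*(\nu)$ determines every $a_i^*(\nu)$, and therefore determines $G_j^*(\mathcal R_{q,\omega}\nu)$. So $\mathcal S_{q,\omega}$ is a search with $s-1$ rounds, and (1) holds.

\emph{Comparison.} Let $\nu=t\delta_x+\Gamma'$ and $q=q(x)$. Then $\mathcal R_{q,\omega}\nu$ is $t\delta_x+\Gamma_{\tau,A}$ with each layer weight $w_l$ decreased by
\[
\Delta_l=\sum_ic_{il}\big(ta_i(x)-q_i(x)+a_i^*(\Gamma')\big).
\]
This vector does not depend on the layer weights, and $\|\Delta\|_1\le n^2(e^{-2v}+2\Gamma'(E))$. By Lemma \ref{lem:layer}, the laws of the two measures differ in total variation by at most
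\[
e^v\,\EE\|\Delta\|_1\le n^2(1+2\theta)e^{-v}\le1/n .
\]
Since (\ref{fixed}) fails with probability at most $1/n$, statement (2) follows.
\end{proof}

Removing all $r$ rounds in this way already gives a tower of height $r$, with a polynomial in $n$ at the top. To put $cn/\theta$ at the top, we use Theorem \ref{thm:info} to control the exceptional set of the second round.

\begin{proof}[Proof of Proposition \ref{prop:tower}]
Fix $c_0\in(1,c)$ and define
\[
v_1=n^4,\qquad v_2=e^{c_0n/\theta},\qquad v_{j+1}=\exp(n^2v_j)\quad(j\ge2).
\]
Put $Q_j=e^{3nv_j}$ and $\beta_j=3n^3/(\theta v_j)$. For large $n$ we have $v_{j+1}\ge4v_j$. Induction on $j\ge1$ gives $n^3v_{j+1}\le\exp^{(j)}(cn/\theta)$, so $\pi\le1/v_{r+1}$.

\emph{The later rounds.} Given a search and $t,\tau,A$, write $\sigma(x)=\PP(x\in\mathcal S(t\delta_x+\Gamma_{\tau,A}))$. For $2\le j\le r$, let
\[
\Psi_j=\sup\int_A\big(\sigma(x)-2(r-j)/n\big)_+\,H(dx),
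\]
where $\tau=e^{-2v_j}$ and the supremum is over Borel $A$, over $t\in(0,n]$, and over searches with $r-j$ rounds. A search with no rounds returns a fixed set, so $\Psi_r\le\pi$.

Take a search with $r-j+1$ rounds and first test map $G$, and let $\tau=e^{-2v_{j-1}}$. Lemma \ref{lem:remove} with $v=v_j$ gives $\sigma(x)\le2/n+\EE_\omega\sigma_{q(x),\omega}(x)$ on $A'$, where $\sigma_{q,\omega}$ belongs to $\mathcal S_{q,\omega}$ and $\Gamma'$. Apply Jensen's inequality, and bound the term with $q=q(x)$ by the sum over all $q$. This yields
\begin{align}
\int_{A\setminus U(G,A,v_j)}\big(\sigma(x)-2(r-j+1)/n\big)_+\,H(dx)\le Q_j\Psi_j,\qquad 2\le j\le r.\label{step}
\end{align}
By Lemma \ref{lem:cover}, $\Psi_{j-1}\le\beta_j+Q_j\Psi_j$ for $3\le j\le r$. Since $Q_1\cdots Q_j\le e^{6nv_j}$,
\begin{align}
Q_1Q_2\Psi_2\le\sum_{j=2}^{r-1}e^{6nv_j}\beta_{j+1}+\frac{e^{6nv_r}}{v_{r+1}}\longrightarrow0 .\label{small}
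\end{align}

\emph{The first two rounds.} Turn the network into a search $\mathcal S$ with $r$ rounds. To do so, add the constant test function $1$, repeat all earlier test functions in each round, and divide the answers by the total mass before using them (division by zero gives zero). Denote its test maps by $G_1,G_2,\ldots$. By (\ref{palm}), we must bound $\PP(X\in\mathcal S(\nu))$ for $\nu=T\delta_X+\Gamma$. Put
\[
A_1=E\setminus U(G_1,E,v_1),\qquad U_y=U(G_2(\cdot,y),A_1,v_2),\qquad U_*=U_{G_1^*(\nu)} .
\]

Condition on $T=t\le n$, and apply Lemma \ref{lem:remove} with $A=E$, $\tau=\infty$ and $v=v_1$. For $x\in A_1$,
\[
\PP\big(X\in\mathcal S(\nu)\setminus U_*\mid T=t,\,X=x\big)
\le\frac{2r}n+\sum_{q}\EE_\omega\Big[\big(\sigma_{q,\omega}(x)-2(r-1)/n\big)_+\,1\{x\notin U_{y(q,\omega)}\}\Big].
\]
The first test map of $\mathcal S_{q,\omega}$ is $G_2(\cdot,y(q,\omega))$. So (\ref{step}) with $j=2$ bounds the integral of the sum over $A_1$ by $Q_1Q_2\Psi_2$. Therefore
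\[
\PP(X\in\mathcal S(\nu))\le e^{-n}+\beta_1+\frac{2r}n+Q_1Q_2\Psi_2+\PP(X\in U_*).
\]
The first four terms tend to zero, by (\ref{small}). The set $U_*$ depends only on the first answer $Y_1$ of the original network, and it always has measure at most $\beta_2$. By Theorem \ref{thm:info} and Lemma \ref{lem:fano},
\[
\PP(X\in U_*)\le\frac{n/\theta+\log2}{\log(1/\beta_2)}=\frac1{c_0}+o(1).
\]
Since $c_0<c$ was arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{mainr})]
Proposition \ref{prop:weights} gives $n_r(\eps,\delta)\ge(1-3\delta)\theta L$ for small $\eps$. In particular, $n=n_r(\eps,\delta)+1$ tends to infinity.

Let $f(Y)$ be the output of an optimal network. With $v_0$ and $E_0$ as in the proof of (\ref{main1}), put
\[
\mathcal S_y=\{x\in E_0:f(y)(B(x,\eps))\ge v_0/2\}.
\]
Lemma \ref{lem:balls} gives $H(\mathcal S_y)\le4/(v_0\underline N)$. For $\eps\le v_0/2$, (\ref{proh}) gives $\PP(X_1\in\mathcal S_Y)\ge1-\frac52\delta$. Define $c$ by $1/c=1-\frac{11}4\delta$. For small $\eps$, Proposition \ref{prop:tower} forces $v_0\underline N/4<\exp^{(r)}(cn/\theta)$. Hence $\log^{(r)}\underline N\le cn/\theta+O(1)$. Since $(1-3\delta)c<1$ and $n\to\infty$, we conclude that $(1-3\delta)\theta\log^{(r)}\underline N\le n_r(\eps,\delta)$. This completes the proof of Theorem \ref{thm:main}.
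\end{proof}

\end{document}
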